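\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ox}{\otimes}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ch}{C_{\rm hyb}}
\newcommand{\CID}{C_{\rm ID}}
\newcommand{\CSID}{C_{\rm SID}}
\newcommand{\CEID}{C_{\rm EID}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}[1][]{\smallskip\noindent\textbf{Proof#1.\ }}{\qed\smallskip}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
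\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{rem}[Theorem]{Remark}

\begin{document}

\title{Secrecy Is Not Free in Robust Identification via Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For classical and classical-quantum wiretap channels, including compound ones, secure identification obeys a dichotomy: once the secrecy capacity is positive, secrecy costs no identification rate. We show that this fails for compound channels with quantum inputs, and we identify the rate that survives. We first consider identification with a secret key of vanishing rate, against an eavesdropper who may seize the entire channel input. For every finite-dimensional channel $W$ that is unitarily equivalent to its complex conjugate $\overline W$, we prove that the capacity is the maximum of $r+2q$ over the jointly achievable rates of $r$ bits and $q$ qubits. For arbitrary $W$, it lies between this maximum and half the corresponding maximum for $W\ox\overline W$. With simultaneous decoding, it equals the classical capacity for every $W$. We then construct compound wiretap channels with two states, each of them an isometry to the receiver and the eavesdropper, whose secure identification capacity lies strictly between their transmission capacity and their identification capacity. In a second family, the secure identification capacity is positive and at most $3$, while the identification capacity is unbounded.
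\end{abstract}

\section{Introduction}
\label{sec:intro}
In the identification problem of Ahlswede and Dueck \cite{AD89a,AD89b}, the receiver picks one message and has to decide whether it is the one that was sent. The number of messages can then be doubly exponential in the block length. For a classical channel, the optimal rate on this scale is the transmission capacity.

L\"ober \cite{Loeber} carried the problem over to quantum channels. He distinguished general codes from simultaneous ones, in which a single measurement answers all questions. For classical-quantum (cq) channels, both kinds of code have the transmission capacity as their optimal rate \cite{Loeber,AW02}. Quantum inputs allow more. Winter \cite{W04} showed that a noiseless qubit has identification capacity $2$, whereas its simultaneous capacity is $1$ \cite{APW}. He deduced that every channel $W$ permits identification at the rate
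\[
 \Ch(W)=\max\{r+2q\},
\]
where the maximum is over the rates at which $r$ bits and $q$ qubits can be sent together. Hayden and Winter \cite{HW12} then found better codes, which reach the entanglement-assisted capacity when the noise is low enough, and Singh \cite{Singh26b} recently proved the matching converse. For the qubit erasure channel with erasure probability $p<\frac12$, the identification capacity is $2-2p$, while $\Ch=\max\{1-p,2-4p\}$.

Secrecy was added by Ahlswede and Zhang \cite{AZ95}, who discovered a dichotomy. If a classical wiretap channel has secrecy capacity zero, then so is its secure identification capacity. Otherwise, secure identification is possible at the full rate of the main channel, however strong the eavesdropper is. Boche and Deppe \cite{BD18} showed that this persists under channel uncertainty. Boche, Deppe and Winter \cite{BDW} extended it to compound and arbitrarily varying channels with quantum outputs, and found that simultaneous decoding costs nothing there. All these results assume a classical input.

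It is natural to expect the dichotomy for quantum inputs as well. The codes of Hayden and Winter automatically hide the message from the environment of the channel, so for a single channel of low noise, secrecy is indeed free (Remark~\ref{rem:single}).

In the present paper we show that it stops being free when the code must also be robust. The reason behind the dichotomy is that a very short key hides the message even from someone who sees the whole codeword. We therefore ask which identification rate such a key can protect on a quantum channel. We prove that the answer is Winter's older rate $\Ch(W)$, provided that $W$ is unitarily equivalent to its complex conjugate $\overline W$ or is entanglement-breaking. The first class contains all Pauli, erasure, depolarizing and amplitude damping channels. For the remaining channels we prove the bounds $\Ch(W)$ and $\frac12\Ch(W\ox\overline W)$, and we do not know whether the lower one is tight. For simultaneous codes, the answer is the classical capacity of $W$, with no assumption on the channel.

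An eavesdropper cannot hold the quantum input while the receiver gets it too. In a compound channel, however, she can hold it in one channel state while he gets it in another, and the code has to work in both. This gives physically realizable counterexamples to the dichotomy, and the loss of rate can be arbitrarily large.

The main work is in the converse, where a code for identification has to be turned into a code for sending bits and qubits. We use four existing ideas. Sudakov's inequality was brought to identification converses by Singh \cite{Singh26a,Singh26b}. The polynomial approximation of the Stinespring projector is due to Beigi and Tomamichel \cite{BT26}, following Kondra \emph{et al.}\ \cite{Kondra}; see also \cite{CT26} for strong converses by another method. The universal reference state comes from \cite{Hayashi09,CKR}. Feeding an entangled state into a channel and its conjugate goes back to the counterexamples to multiplicativity \cite{HW08}. The new step is an iteration which shrinks the support of the environment's state every time the block length is doubled.

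The paper is organized as follows. Section~\ref{sec:basic} collects definitions and known results. In Section~\ref{sec:enc} we define encrypted identification, state the coding theorem and prove its direct part. Section~\ref{sec:conv} contains the converse. In Section~\ref{sec:robust} we apply the theorem to compound wiretap channels.

\section{Basic definitions and results}
\label{sec:basic}
All Hilbert spaces are finite dimensional and logarithms are to base $2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, $S$ for the von Neumann entropy, $D(\cdot\|\cdot)$ for the relative entropy and $h_2$ for the binary entropy. We abbreviate $A^{\ox n}$ to $A^n$.

A quantum channel $W$ from $A$ to $B$ has the form $W(\rho)=\tr_E J\rho J^*$ with an isometry $J:A\to B\ox E$. Its classical and quantum capacities are $C(W)$ and $Q(W)$; see \cite{Wilde}. We fix bases of $A$, $B$ and $E$, and a bar denotes entrywise complex conjugation.

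\begin{Definition}
The \emph{conjugate} of $W$ is the channel $\overline W$ with isometry $\overline J$. We call $W$ \emph{self-conjugate} if $\overline W$ is obtained from $W$ by unitaries on the input and the output.
\end{Definition}

\begin{Definition}
An \emph{$(n,M,d,\varepsilon)$ hybrid code} consists of channels $\mathcal E_m$ from $\mathbb C^d$ to $A^n$ and completely positive maps $\mathcal D_m$ from $B^n$ to $\mathbb C^d$, for $m\in[M]=\{1,\dots,M\}$, such that $\sum_m\mathcal D_m$ is a channel and the state
\[
 \Omega=\frac1M\sum_{m,m'}\proj{mm'}\ox(\id\ox\mathcal D_{m'}W^{\ox n}\mathcal E_m)(\Phi_d)
\]
is within trace distance $\varepsilon$ of $\frac1M\sum_m\proj{mm}\ox\Phi_d$. Here $\Phi_d$ is the maximally entangled state. The rates of the code are $r=\frac1n\log M$ and $q=\frac1n\log d$. We define $\Ch(W)$ as the maximum of $r+2q$ over the pairs achievable with $\varepsilon\to0$.
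\end{Definition}

\begin{Theorem}[\cite{DS05}]
\label{thm:DS}
The achievable region is the closure of the set of pairs $r,q\ge0$ with $nr\le I(X:B^n)$ and $nq\le S(B^n|X)-S(E^n|X)$ for some $n$ and some ensemble of states on $A^n$, labelled by $X$. \qed
\end{Theorem}

Since $I(X:B^n)\le nC(W)\le n\Ch(W)$, it follows that
\begin{equation}
\label{eq:DS}
 I(X:B^n)+2S(B^n|X)-2S(E^n|X)\le n\Ch(W)
\end{equation}
for every ensemble, and that $\Ch(W)$ is the least constant with this property. We put
\[
 G(W)=\tfrac12\Ch(W\ox\overline W).
\]
Clearly $\Ch(\overline W)=\Ch(W)$, and so $G(W)\ge\Ch(W)$. Equality holds if $W$ is self-conjugate, because $\Ch(W\ox W)=2\Ch(W)$. It also holds if $W$ is entanglement-breaking. In that case $Q(W\ox\overline W)=0$ and the classical capacity is additive \cite{Shor02}, so $G(W)=C(W)$.

\subsection{Identification via quantum channels}

\begin{Definition}
An \emph{$(n,N,\lambda_1,\lambda_2)$ ID-code} for $W$ consists of states $\rho_i$ on $A^n$ and operators $0\le D_i\le\1$ on $B^n$, for $i\in[N]$, with
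\[
 \tr W^{\ox n}(\rho_i)D_i\ge1-\lambda_1,\qquad \tr W^{\ox n}(\rho_i)D_j\le\lambda_2
\]
for all $i\ne j$. It is \emph{simultaneous} if there are a POVM $(F_w)$ and sets $\mathcal A_i$ with $D_i=\sum_{w\in\mathcal A_i}F_w$. The \emph{identification capacity} is
\[
 \CID(W)=\inf_{\lambda>0}\liminf_{n\to\infty}\frac1n\log\log N(n,\lambda),
\]
where $N(n,\lambda)$ is the largest size of a code with $\lambda_1=\lambda_2=\lambda$.
\end{Definition}

\begin{Theorem}[\cite{HW12}, see also \cite{Wsurvey}]
\label{thm:HW}
Let $\rho$ be an input state whose output on $B\ox E$ satisfies $S(B)>S(E)$. Then
\[
 \CID(W)\ge S(\rho)+S(B)-S(E). \hspace{1.5cm}\blacksquare
\]
\end{Theorem}

\section{Encrypted identification via \protect\\ quantum channels}
\label{sec:enc}
In this section the sender, Alice, and the receiver, Bob, share a secret key. The message has to stay hidden from an eavesdropper, Eve, who takes the whole system $A^n$. For the later application we allow, more generally, a private noiseless quantum register in place of the key.

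\begin{Definition}
An \emph{$(n,N,K,\lambda_1,\lambda_2,\mu)$ encrypted ID-code} for $W$ consists of states $\rho_i$ on $\mathbb C^K\ox A^n$ and operators $0\le D_i\le\1$ on $\mathbb C^K\ox B^n$, for $i\in[N]$, such that for all $i\ne j$,
\begin{align*}
 \tr(\id_K\ox W^{\ox n})(\rho_i)D_i&\ge1-\lambda_1,\\
 \tr(\id_K\ox W^{\ox n})(\rho_i)D_j&\le\lambda_2,\\
 \tfrac12\|\tr_K\rho_i-\tr_K\rho_j\|_1&\le\mu.
\end{align*}
Simultaneous codes are defined as before. The code is \emph{keyed} if $\rho_i=\frac1K\sum_k\proj k\ox\rho_{i,k}$, so that the first register is a uniform shared key.

Let $N(n,\kappa,\lambda)$ be the largest size of a keyed code with $\log K\le\kappa n$ and $\lambda_1=\lambda_2=\mu=\lambda$. The \emph{encrypted identification capacity} is
\[
 \CEID(W)=\inf_{\kappa,\lambda>0}\liminf_{n\to\infty}\frac1n\log\log N(n,\kappa,\lambda).
\]
Restricting to simultaneous codes gives $\CEID^{\rm sim}(W)$.
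\end{Definition}

\begin{Theorem}
\label{thm:main}
For every quantum channel $W$,
\[
 \Ch(W)\le\CEID(W)\le G(W),\quad \CEID^{\rm sim}(W)=C(W).
\]
In particular, if $W$ is self-conjugate or entanglement-breaking, then
\[
 \CEID(W)=\Ch(W).
\]
More precisely, the following holds for every $W$.
\begin{enumerate}
\item Let $\lambda>0$ and $R<\Ch(W)$. There is a constant $K$ such that for all large $n$ there is a keyed $(n,N,K,\lambda,\lambda,0)$ code with $\log\log N\ge nR$. If $R<C(W)$, it can be chosen simultaneous.
\item For every $\delta>0$ there is a $\kappa>0$ with the following property. If $\lambda_1+\lambda_2+2\sqrt{2\mu}<1$ and $n$ is large enough, then every $(n,N,K,\lambda_1,\lambda_2,\mu)$ encrypted ID-code with $\log K\le\kappa n$, keyed or not, satisfies
\[
 \log\log N\le n\bigl(G(W)+\delta\bigr).
\]
If the code is simultaneous, $G(W)$ can be replaced by $C(W)$.
\end{enumerate}
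\end{Theorem}

\begin{proof}[ of the direct part]
We adapt the constructions of \cite{AD89b,AZ95} and \cite{W04,W06}. We may assume $R>0$. Let $K\ge8/\lambda$ be a power of two.

First let $R<C(W)$. Take a transmission code with maximal error $\lambda/2$ and message set $[M]\times\mathbb Z_K$, where $\frac1n\log M$ exceeds $R$ by a fixed amount. Choose functions $T_i:[M]\to\mathbb Z_K$ independently and uniformly at random. Given the message $i$ and the key $k$, Alice picks $m$ uniformly and sends the codeword for $(m,T_i(m)+k)$. Bob decodes a pair $(m',z)$ and accepts $j$ if $z=T_j(m')+k$.

This code is simultaneous. Averaged over the key, the transmitted pair is uniform for every $i$, so $\mu=0$. By Hoeffding's inequality, two of the functions agree at more than $4M/K$ points with probability at most $\exp(-M/K^2)$. A union bound gives a code with both errors at most $\lambda$ and $\log N=\Omega(M)$.

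Now let $C(W)\le R<\Ch(W)$. There is an achievable pair with $r+2q>R$, and necessarily $q>0$. Take an $(n,M,d,\lambda/2)$ hybrid code with these asymptotic rates. We may take $d$ to be a power of two, so that $K$ divides $d$ for large $n$. Fix projectors $\Pi_1,\dots,\Pi_K$ of rank $d/K$ which sum to $\1_d$. For independent Haar unitaries $U_{i,m}$, put $\Pi_{i,m,k}=U_{i,m}\Pi_kU_{i,m}^*$ and
\begin{align*}
 \rho_{i,k}&=\frac1M\sum_m\mathcal E_m\Bigl(\frac Kd\,\Pi_{i,m,k}\Bigr),\\
 D_j&=\sum_{k,m}\proj k\ox\mathcal D_m^*(\Pi_{j,m,k}).
\end{align*}
The average of $\rho_{i,k}$ over $k$ is $\frac1M\sum_m\mathcal E_m(\1/d)$ for every $i$, so again $\mu=0$.

The probability that $j$ is accepted when $i$ is sent is the expectation, in the state $\Omega$, of the projector
\[
 \sum_{m,m',k}\proj{mm'}\ox\Pi_{i,m,k}^{\mathsf T}\ox\Pi_{j,m',k}.
\]
It is therefore within $\lambda/2$ of
\[
 a_{ij}=\frac1{Md}\sum_{m,k}\|\Pi_{j,m,k}U_{i,m}\Pi_k\|_2^2 .
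\]
We have $a_{ii}=1$, and $\EE a_{ij}=1/K$ for $i\ne j$.

For fixed $(U_{j,m})_m$, the function $\sqrt{a_{ij}}$ of $(U_{i,m})_m$ is $(Md)^{-1/2}$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics. An $L$-Lipschitz function on a product of groups $U(d)$ exceeds its mean by $t$ with probability at most $\exp(-cdt^2/L^2)$, where $c>0$ is universal \cite{MM13}. Hence
\[
 \Pr\{a_{ij}>4/K\}\le\exp(-cMd^2/K).
\]
A union bound gives a code with both errors at most $\lambda$ and $\log N=\Omega(Md^2)$.
\end{proof}

\section{The converse for encrypted identification}
\label{sec:conv}
In this section we prove part 2 of Theorem~\ref{thm:main}. We write $G=G(W)$, $C=C(W)$, $b=|B|$ and $\Lambda=\log(|B||E|)$.

The following picture motivates the proof, but is not used in it. Secrecy forces Bob's tests to be correlated with operators on the purification of one fixed input state. If the correlation were perfect, the relevant tests would lie in an algebra $\bigoplus_xM_{d_x}$ preserved by the channel. Its dimension $\sum_xd_x^2$ would bound $\log N$ up to small factors, and its blocks would form a hybrid code. Classical and exact quantum precedents for such arguments are \cite{ABS,Kitaev}, the latter in the regime of small constant error. Here the correlation is only of order $2^{-\kappa n}$, and we have no algebra. Lemma~\ref{lem:descent} takes the place of the passage to a minimal projection.

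\subsection{From a code to a random test}
For a state $\rho$ on $A^n$ and a Hermitian operator $y$ on $B^n$, define the seminorm
\[
 |y|_\rho=\bigl\|\rho^{1/4}\,(W^{\ox n})^*(y)\,\rho^{1/4}\bigr\|_2 .
\]
All random operators and functions below take finitely many values.

\begin{Lemma}
\label{lem:test}
Consider an encrypted ID-code with $N\ge2$, $K$ a power of two, and $\Delta=1-\lambda_1-\lambda_2-2\sqrt{2\mu}>0$. Put
\[
 \rho=\tr_K\rho_1,\qquad s=\frac{\Delta}{4K^2},\qquad \gamma=\frac{c_0K^2}{\log N},
\]
where $c_0$ is a universal constant. Let $\tau$ be any state of full rank on $B^n$.
\begin{enumerate}
\item There is a random Hermitian contraction $y$ on $B^n$ such that always $|y|_\rho\ge s$, and for all operators $Z$,
\begin{equation}
\label{eq:cov}
 \EE|\tr yZ|^2\le\gamma\,\|\tau^{-1/4}Z\tau^{-1/4}\|_2^2 .
\end{equation}
\item If the code is simultaneous, there are a POVM $(E_z)$ on $B^n$ and a random function $f$ with values in $[-1,1]$ such that always $|\sum_zf(z)E_z|_\rho\ge s$. Moreover, with $\pi(z)=\tr\tau E_z$, all real functions $g$ satisfy
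\begin{equation}
\label{eq:covcl}
 \EE\Bigl(\sum_z\pi(z)f(z)g(z)\Bigr)^2\le\gamma\sum_z\pi(z)g(z)^2 .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
By Uhlmann's theorem and the Fuchs--van de Graaf inequalities, there are states $\rho_i'$ with $\tr_K\rho_i'=\rho$ and $\|\rho_i-\rho_i'\|_1\le2\sqrt{2\mu}$. Hence, for $i\ne j$,
\begin{equation}
\label{eq:gap}
 \tr(\id_K\ox W^{\ox n})(\rho_i')(D_i-D_j)\ge\Delta .
\end{equation}
Expand $D_i=\sum_uu\ox D_i^u$, where $u$ runs over the $K^2$ Hermitian Pauli operators. Each $D_i^u=\frac1K\tr_K(u\ox\1)D_i$ is a Hermitian contraction.

The operator $Z_u=\tr_K(u\ox\1)\rho_i'$ lies between $-\rho$ and $\rho$, so $Z_u=\rho^{1/2}X\rho^{1/2}$ for a contraction $X$. Since $\|\rho^{1/4}X\rho^{1/4}\|_2\le1$, the Cauchy--Schwarz inequality gives $|\tr W^{\ox n}(Z_u)y|\le|y|_\rho$ for all Hermitian $y$. Thus \eqref{eq:gap} implies
\[
 \sum_u|D_i^u-D_j^u|_\rho\ge\Delta=4sK^2 .
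\]

For each $u$, choose a maximal set $I_u\subseteq[N]$ such that the $D_i^u$, $i\in I_u$, have pairwise distances at least $2s$ in this seminorm. Every $D_i^u$ is at distance less than $2s$ from one of them. By the last inequality, no two messages can be assigned the same $K^2$ nearest points. So $N\le\prod_u|I_u|$, and we can fix a $u$ with $\log|I_u|\ge K^{-2}\log N$.

Let $v_i$, $i\in I_u$, be any vectors in the unit ball of a real Euclidean space, and put $v_{ij}=\frac12(v_i-v_j)$. By the minimax theorem,
\[
 \min_{\nu}\bigl\|\EE_\nu v_{ij}v_{ij}^{\mathsf T}\bigr\|=\max_\Gamma\min_{i\ne j}\langle v_{ij},\Gamma v_{ij}\rangle=:\gamma_0 .
\]
Here $\nu$ ranges over the distributions on pairs $i\ne j$, and $\Gamma$ over the positive semidefinite matrices of trace one. For the optimal $\Gamma$, the points $\Gamma^{1/2}v_i$ have pairwise distances at least $2\sqrt{\gamma_0}$. For a standard Gaussian vector $\xi$, Sudakov's inequality \cite{LT} gives, with a universal $c>0$,
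\[
 c\sqrt{\gamma_0\log|I_u|}\le\EE\max_i\langle\xi,\Gamma^{1/2}v_i\rangle\le\EE\|\Gamma^{1/2}\xi\|\le1 .
\]
So $\gamma_0\le\gamma$ with $c_0=c^{-2}$. Draw $(i,j)$ from the optimal $\nu$.

For part 1, take $v_i=\tau^{1/4}D_i^u\tau^{1/4}$ in the space of Hermitian operators, and $y=\frac12(D_i^u-D_j^u)$. This gives \eqref{eq:cov} for Hermitian $Z$. The general case follows by splitting $Z$ into real and imaginary parts.

For part 2, let $D_i=\sum_{w\in\mathcal A_i}F_w$. The operators
\[
 E_{w,\pm}=\frac1{2K}\tr_K\bigl((\1\pm u)\ox\1\bigr)F_w
\]
form a POVM. We have $D_i^u=\sum_zf_i(z)E_z$, where $f_i(w,\pm)=\pm1$ for $w\in\mathcal A_i$ and $f_i(w,\pm)=0$ otherwise. Take $v_i=f_i\in L^2(\pi)$ and $f=\frac12(f_i-f_j)$.
\end{proof}

\subsection{Subspaces of the output and the environment}
We work with $m$ blocks of length $n$, where $m$ is a power of two, and write $\ell=mn$, $\bB=B^\ell$ and $\bE=E^\ell$. Define projectors on $\bB\ox\bE$ by
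\[
 P_1=(JJ^*)^{\ox n},\qquad P_{2m}=P_m\ox\overline{P_m}.
\]
The states supported on $P_m$ are exactly the joint outputs of $W^{\ox n}$ if $m=1$, and of $(W\ox\overline W)^{\ox\ell/2}$, up to the order of the factors, if $m\ge2$. We drop the index $m$ when it is clear. The phrase ``for large $n$'' is always meant uniformly in $m$.

\begin{Lemma}[\cite{BT26}]
\label{lem:poly}
For every $\nu>0$ there is a $c(\nu)>0$ such that for large $n$ there is an operator
\[
 \widetilde P=\sum_{\alpha=1}^Lc_\alpha\,U_\alpha\ox U_\alpha',\qquad\|\widetilde P-P\|\le2^{-c(\nu)\ell},
\]
with $L\le2^{\nu\ell}$ and $|c_\alpha|\le2$. Here $U_\alpha$ and $U_\alpha'$ are unitaries on $\bB$ and $\bE$, each acting on at most $\nu\ell$ letters.
\end{Lemma}

\begin{proof}
Lemma 3 of \cite{BT26} states that for $3\le k\le\ell$, any tensor product of $\ell$ projectors on copies of $B\ox E$ is within $2^{-ck^2/\ell}$, in operator norm, of a sum $\widetilde P$ of operators that act on at most $k$ copies each. The constant $c>0$ is universal. Take $k=\lfloor\vartheta\ell\rfloor$, where $0<\vartheta\le\min\{\nu,\frac12\}$ and $h_2(\vartheta)+2\vartheta\Lambda\le\nu$. Expand $\widetilde P$ in tensor products of Weyl operators. At most $2^{\nu\ell}$ of them occur, and their coefficients are bounded by $\|\widetilde P\|\le2$.
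\end{proof}

Fix $\delta>0$, and choose $\eta\in(0,1)$ with $-\log(1-\eta)\le\delta/4$. We use the following variant of the state in \cite{Hayashi09,CKR}:
\[
 \tau=\int\bigl((1-\eta)\sigma+\eta\1/b\bigr)^{\ox n}\,d\sigma,\qquad\tau_m=\tau^{\ox m}.
\]
Here $\sigma$ is the marginal on $B$ of a uniformly random pure state on $B\ox B$. Note that $\overline\tau=\tau$.

The state $\tau_m$ is a mixture of product states whose factors lie between $(\eta/b)\1$ and $\1$. Therefore $\|\log\tau_m\|\le\ell\log(b/\eta)$. For the same reason, every unitary $U$ acting on at most $k$ letters satisfies
\begin{equation}
\label{eq:local}
 U\tau_m^{\pm1}U^*\le(b/\eta)^k\,\tau_m^{\pm1}.
\end{equation}

\begin{Lemma}
\label{lem:ent}
For large $n$, every state $\omega$ supported on $P_m$ satisfies
\[
 \Psi(\omega):=S(\omega_\bB)-\tr\omega_\bB\log\tau_m-2S(\omega_\bE)\le\ell(G+\delta/2).
\]
For $m=1$, it also satisfies $D(\omega_\bB\|\tau)\le n(C+\delta/2)$.
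\end{Lemma}

\begin{proof}
Consider the ensemble obtained from $\omega$ by permuting the letters within each block uniformly at random. All its members are supported on $P_m$. Let $\beta$ be the average of their marginals on $\bB$.

The canonical purification of $\beta$ lies in the tensor product of $m$ symmetric subspaces of $(B\ox B)^{\ox n}$. Each of them has dimension at most $(n+1)^{b^2}$. Bounding the purification by the projector onto this space and taking the partial trace, we get
\[
 \beta\le(n+1)^{mb^2}(1-\eta)^{-\ell}\,\tau_m\le2^{\ell\delta/2}\tau_m .
\]
Hence $I(X:\bB)=D(\omega_\bB\|\beta)\ge D(\omega_\bB\|\tau_m)-\ell\delta/2$. For $m=1$, the second claim follows from $I(X:\bB)\le nC$. The first claim follows from \eqref{eq:DS}, applied to $W$ if $m=1$ and to $W\ox\overline W$ otherwise, since $S(\bB|X)=S(\omega_\bB)$ and $S(\bE|X)=S(\omega_\bE)$.
\end{proof}

The next lemma extends these bounds to vectors that have only an exponentially small overlap with $P$. Its second part is a form of the strong converse for the classical capacity \cite{BT26,CT26}, which we prove here for our choice of $\tau$.

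\begin{Lemma}
\label{lem:support}
There is a $c_1>0$ such that the following holds for large $n$.
\begin{enumerate}
\item For every projector $F$ on $\bE$ there is a projector $\Pi$ on $\bB$ with
\begin{align*}
 \tr\Pi\tau_m^{-1}&\le(\rank F)^2\,2^{\ell(G+\delta)},\\
 \bigl\|P\bigl((\1-\Pi)\ox F\bigr)\bigr\|&\le2^{-c_1\ell}.
\end{align*}
\item If $0\le T\le\1$ acts on $B^n$ and $\|(W^{\ox n})^*(T)\|\ge2^{-c_1n}$, then $\tr\tau T\ge2^{-n(C+\delta)}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Choose $\nu>0$ with $\nu\bigl(6+\log(b/\eta)\bigr)\le\delta/4$. Put $c=\frac12\min\{c(\nu),\nu\}$, $a=2^{-c\ell}$ and $c_1=c/3$. Let $\widetilde P$ be as in Lemma~\ref{lem:poly}, so that $\|\widetilde P-P\|\le a^2$. By the Fannes inequality and the bound on $\|\log\tau_m\|$, both functionals in Lemma~\ref{lem:ent} change by $o(\ell)$ when $\omega$ is moved by at most $2\sqrt a$ in trace distance.

1. Write $P_F=(\1\ox F)P(\1\ox F)$. By semidefinite programming duality,
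\begin{align*}
 v&:=\min\{\tr Z\tau_m^{-1}:Z\ge0,\ P_F\le Z\ox\1+a\1\}\\
  &\phantom{:}=\max\{\tr\xi(P_F-a\1):\xi\ge0,\ \tr_\bE\xi\le\tau_m^{-1}\}.
\end{align*}
Both programs are strictly feasible. Let $\Pi$ be the spectral projector of an optimal $Z$ for the eigenvalues $\ge a$. Then $\tr\Pi\tau_m^{-1}\le v/a$ and
\[
 \bigl\|P\bigl((\1-\Pi)\ox F\bigr)\bigr\|\le\sqrt{2a}\le2^{-c_1\ell}.
\]
It remains to bound $v$, and we may assume $v>0$.

An optimal $\xi$ can be taken to be supported on $\1\ox F$, since compressing it preserves feasibility and does not lower the objective. We have $\tr\xi\ge v$. So the state $\hat\xi=\xi/\tr\xi$ satisfies
\[
 \hat\xi_\bB\le\tau_m^{-1}/v,\qquad\tr P\hat\xi\ge a .
\]
Let $\omega$ and $\widetilde\omega$ be the states proportional to $P\hat\xi P$ and $\widetilde P\hat\xi\widetilde P^*$. Since
\[
 \|(\widetilde P-P)\hat\xi^{1/2}\|_2\le\sqrt a\,\|P\hat\xi^{1/2}\|_2 ,
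\]
their trace distance is at most $2\sqrt a$, and $\tr\widetilde P\hat\xi\widetilde P^*\ge a/4$.

The rank of $\widetilde\omega_\bE$ is at most $L\rank F$. The operator Cauchy--Schwarz inequality and \eqref{eq:local} give
\[
 \widetilde\omega_\bB\le\frac{16L}a\sum_\alpha U_\alpha\hat\xi_\bB U_\alpha^*\le\frac{16L^2(b/\eta)^{\nu\ell}}{av}\,\tau_m^{-1}.
\]
By the operator monotonicity of the logarithm,
\[
 \Psi(\widetilde\omega)\ge\log\frac{av}{16L^2(b/\eta)^{\nu\ell}}-2\log(L\rank F).
\]
On the other hand, $\Psi(\widetilde\omega)\le\ell(G+\delta/2)+o(\ell)$ by Lemma~\ref{lem:ent} for $\omega$. Together these give
\[
 \log(v/a)\le2\log\rank F+\ell(G+3\delta/4)+o(\ell),
\]
which proves part 1.

2. Here $m=1$. Let $\psi=P\psi$ be a unit eigenvector of $P(T\ox\1)P$ with eigenvalue $p\ge a$. Then $\widetilde P(T\ox\1)\psi$ is within $a^2$ of $p\psi$. So its norm is at least $a/2$, and its normalization $\widetilde\psi$ is within $2a$ of $\psi$.

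Let $\phi$ be any purification of $\tau$, with the environment enlarged if necessary. By \eqref{eq:local} and $T^2\le T$,
\begin{align*}
 |\langle\phi|\widetilde\psi\rangle|&\le\frac4a\sum_\alpha(\tr TU_\alpha^*\tau U_\alpha)^{1/2}\\
 &\le\frac{4L}a(b/\eta)^{\nu n/2}(\tr\tau T)^{1/2}.
\end{align*}
By Uhlmann's theorem, this bounds the fidelity $\|\widetilde\psi_\bB^{1/2}\tau^{1/2}\|_1$. The relative entropy is at least $-2\log$ of the fidelity, so
\[
 -\log\tr\tau T\le D(\widetilde\psi_\bB\|\tau)+2\log\frac{4L}a+\nu n\log\frac b\eta .
\]
By Lemma~\ref{lem:ent} for $\psi$, the right hand side is at most $n(C+3\delta/4)+o(n)$.
\end{proof}

\subsection{Shrinking the environment}
Let $y_1$ be a random Hermitian contraction on $B^n$ satisfying \eqref{eq:cov}. Define recursively
\[
 y_{2m}=y_m\ox\overline{y_m'},
\]
where $y_m'$ is an independent copy of $y_m$. Condition \eqref{eq:cov} says that the second moment matrix of the random vector $\tau^{1/4}y_1\tau^{1/4}$ is at most $\gamma\1$. This property is multiplicative, so
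\begin{equation}
\label{eq:covm}
 \EE|\tr y_mZ|^2\le\gamma^m\,\|\tau_m^{-1/4}Z\tau_m^{-1/4}\|_2^2 .
\end{equation}

For a projector $F$ on $\bE$, put
\[
 x=P(y_m\ox F)P,\qquad\cS_F(h)=\EE\,xhx .
\]
The map $\cS_F$ is completely positive, and it is self-adjoint for the Hilbert--Schmidt inner product. Let $\theta(F)\le1$ be its norm on the Hilbert--Schmidt space. For Hermitian $h$ we have $|\tr h\cS_F(h)|\le\tr|h|\cS_F(|h|)$. Hence $\theta(F)$ is an eigenvalue of $\cS_F$ with a positive semidefinite eigenvector.

\begin{Lemma}
\label{lem:descent}
For every $\varepsilon'>0$ there is an $\varepsilon>0$, depending only on $W$, $\delta$ and $\varepsilon'$, such that the following holds for large $n$, uniformly in $y_1$. If $F$ is a projector on $E^\ell$ with $\theta(F)\ge2^{-\varepsilon\ell}$, then there is a projector $F'$ on $E^{2\ell}$ with
\begin{align*}
 \rank F'&\le\gamma^m(\rank F)^2\,2^{\ell(G+2\delta)},\\
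 \theta(F')&\ge2^{-2\varepsilon'\ell}.
\end{align*}
\end{Lemma}

\begin{proof}
We choose the parameters in the following order:
\begin{gather*}
 t=\Bigl\lceil\frac{\Lambda+1}{\varepsilon'}\Bigr\rceil,\qquad\nu=\frac\delta{8t},\qquad c=\min\Bigl\{c_1,c(\nu),\frac\delta4\Bigr\},\\
 \varepsilon=\min\Bigl\{\frac{\varepsilon'}2,\frac c{2(t+1)}\Bigr\},\qquad a=2^{-c\ell}.
\end{gather*}
Write $y=y_m$, $\theta=\theta(F)$, $P'=P\ox\overline P$ and $\widehat F=F\ox\overline F$. Lemma~\ref{lem:poly}, for $2m$ blocks, gives an operator $\widetilde P'=\sum_\alpha c_\alpha U_\alpha\ox U_\alpha'$ with $L\le2^{2\nu\ell}$ terms and $\|\widetilde P'-P'\|\le a$.

Let $h\ge0$ satisfy $\|h\|_2=1$ and $\cS_F(h)=\theta h$. We regard it as a unit vector $\ket h$ on $2m$ blocks, with the convention $(X\ox\overline Y)\ket h=\ket{XhY^*}$. Then $P'\ket h=\ket h$ and
\begin{equation}
\label{eq:eig}
 \theta\ket h=\EE[x\ox\overline x]\,\ket h .
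\end{equation}

1. We first show that $\ket h$ is close to a vector of small Schmidt rank between $B^{2\ell}$ and $E^{2\ell}$. Let $\Pi$ be the projector from Lemma~\ref{lem:support}. Then
\[
 \|x-P(\Pi y\Pi\ox F)P\|\le2a .
\]
So $\EE[x\ox\overline x]$ is within $4a$ of $P'(O\ox\widehat F)P'$, where
\[
 O=\EE\bigl[\Pi y\Pi\ox\overline{\Pi y\Pi}\bigr]
\]
is a Hermitian contraction on $B^{2\ell}$. Let $y'$ be an independent copy of $y$. By \eqref{eq:covm} and H\"older's inequality,
\begin{align*}
 \|O\|_2^2&=\EE|\tr y\,\Pi y'\Pi|^2\\
 &\le\gamma^m\,\EE\|\tau_m^{-1/4}\Pi y'\Pi\tau_m^{-1/4}\|_2^2\\
 &\le\gamma^m\tr(\Pi\tau_m^{-1/2}\Pi)^2\le\gamma^m\tr\Pi\tau_m^{-1}.
\end{align*}
Let $O_a$ be the part of $O$ belonging to eigenvalues of modulus at least $a$. Then $\|O-O_a\|\le a$, and the rank of $O_a$ is at most
\[
 r=a^{-2}\gamma^m(\rank F)^2\,2^{\ell(G+\delta)} .
\]
The vector
\[
 \ket\zeta=\theta^{-1}\widetilde P'(O_a\ox\widehat F)\ket h
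\]
has Schmidt rank at most $Lr$. By \eqref{eq:eig}, it satisfies
\begin{equation}
\label{eq:zeta}
 \bigl\|\ket\zeta-\ket h\bigr\|\le6a/\theta .
\end{equation}

2. Next we define $F'$. Let $H_0\subseteq E^{2\ell}$ be the support of the marginal of $\ket\zeta$, and put
\[
 H_j=\sum_\alpha U_\alpha'\widehat FH_{j-1}\qquad(j\ge1).
\]
Let $F'$ be the projector onto $\widehat FH_0+\dots+\widehat FH_{t-1}$. Since $\dim H_j\le L^{j+1}r$, we get
\[
 \rank F'\le tL^tr\le\gamma^m(\rank F)^2\,2^{\ell(G+2\delta)}
\]
for large $n$. Moreover $F'\le\widehat F$. Hence $F'$ and $\widehat F$ agree on each of $H_0,\dots,H_{t-1}$.

Let $Y_1,\dots,Y_t$ be independent copies of $y_{2m}$, and put
\[
 X_j=P'(Y_j\ox\widehat F)P',\qquad X_j'=P'(Y_j\ox F')P' .
\]
In the vector
\begin{equation}
\label{eq:word}
 \widetilde P'(Y_t\ox\widehat F)\cdots\widetilde P'(Y_1\ox\widehat F)\ket\zeta ,
\end{equation}
the $j$-th factor $Y_j\ox\widehat F$ acts on an element of $B^{2\ell}\ox H_{j-1}$. So \eqref{eq:word} does not change if every $\widehat F$ is replaced by $F'$. By \eqref{eq:zeta}, it is therefore within $(1+a)^t(ta+6a/\theta)$ of both $X_t\cdots X_1\ket h$ and $X_t'\cdots X_1'\ket h$. Our choice of $\varepsilon$ gives $\theta^{t+1}\ge\sqrt a$. Thus, for large $n$,
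\begin{equation}
\label{eq:close}
 \bigl\|(X_t\cdots X_1-X_t'\cdots X_1')\ket h\bigr\|\le\frac{4(t+6)a}\theta\le\frac{\theta^t}2 .
\end{equation}

3. Finally we bound $\theta(F')$. Let $w$ and $w'$ be independent products of $t$ independent copies of $x$, and let $R=\EE w^*w$. The vector $X_t\cdots X_1\ket h$ is distributed as $\ket{whw'^*}$, so
\begin{align*}
 \EE\bigl\|X_t\cdots X_1\ket h\bigr\|^2&=\tr hRhR\\
 &=\|h^{1/2}Rh^{1/2}\|_2^2\ge(\tr h^2R)^2 .
\end{align*}
The last step is the Cauchy--Schwarz inequality with the unit vector $h$. Since $w^*$ has the same distribution as $w$,
\[
 \theta^t=\EE\tr hwhw^*\le\bigl(\EE\|hw\|_2^2\;\EE\|wh\|_2^2\bigr)^{1/2}=\tr h^2R .
\]
Together with \eqref{eq:close}, this shows
\[
 \tr\cS_{F'}^t\bigl(\proj h\bigr)=\EE\bigl\|X_t'\cdots X_1'\ket h\bigr\|^2\ge\theta^{2t}/4 .
\]
The underlying space has dimension $2^{2\Lambda\ell}$, so the left hand side is at most $2^{\Lambda\ell}\theta(F')^t$. Hence
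\[
 \theta(F')\ge\theta^2\,2^{-(\Lambda+1)\ell/t}\ge2^{-2\varepsilon'\ell},
\]
as claimed.
\end{proof}

\begin{proof}[ of the converse in Theorem~\ref{thm:main}]
It suffices to prove the bounds with $4\delta$ in place of $\delta$. Let
\[
 j_0=\lfloor2\delta^{-1}\log|E|\rfloor+1,\qquad\varepsilon_{j_0}=1 .
\]
For $j=j_0-1,\dots,0$, let $\varepsilon_j$ be the constant $\varepsilon$ of Lemma~\ref{lem:descent} for $\varepsilon'=\varepsilon_{j+1}$. Put
\[
 \kappa=\tfrac17\min\{\varepsilon_0,c_1,\delta\}.
\]

Consider a code with $N\ge2$ and $\log K\le\kappa n$. Enlarging the private register by a factor less than two, we may assume that $K$ is a power of two. Apply Lemma~\ref{lem:test} with the state $\tau$ above. For large $n$ we have $s^2/2\ge2^{-5\kappa n}$.

Let $y_1$ be the random contraction of Lemma~\ref{lem:test}, and suppose that $\gamma\le2^{-n(G+3\delta)}$. Take $F_0=\1$ on $E^n$. Testing $\cS_{F_0}$ on $h=J^{\ox n}\rho^{1/2}(J^{\ox n})^*$ gives
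\[
 \theta(F_0)\ge\EE|y_1|_\rho^2\ge s^2\ge2^{-\varepsilon_0n}.
\]
Lemma~\ref{lem:descent} now produces projectors $F_j$ on $\ell_j=2^jn$ letters, for $j\le j_0$, with $\theta(F_j)\ge2^{-\varepsilon_j\ell_j}$ and
\[
 \rank F_{j+1}\le(\rank F_j)^2\,2^{-\delta\ell_j}.
\]
By induction,
\[
 \rank F_j\le2^{\ell_j(\log|E|-j\delta/2)} .
\]
For $j=j_0$ this is less than one. So $F_{j_0}=0$, contradicting $\theta(F_{j_0})>0$. We conclude that
\[
 \log N=c_0K^2/\gamma<c_0K^22^{n(G+3\delta)}\le2^{n(G+4\delta)} .
\]

Now let the code be simultaneous, and take $(E_z)$ and $f$ from Lemma~\ref{lem:test}. Put $M_z=(W^{\ox n})^*(E_z)$ and
\[
 k(z,z')=\EE f(z)f(z'),\quad p(z,z')=\tr M_z\rho^{1/2}M_{z'}\rho^{1/2}.
\]
Then $p$ is a probability distribution, $|k|\le1$, and
\[
 \sum_{z,z'}p(z,z')k(z,z')=\EE\Bigl|\sum_zf(z)E_z\Bigr|_\rho^2\ge s^2 .
\]
So there is a $z$ for which the set $\mathcal Z=\{z':k(z,z')\ge s^2/2\}$ has conditional probability $p(\mathcal Z|z)\ge s^2/2$.

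Let $T=\sum_{z'\in\mathcal Z}E_{z'}$. The conditional probability above is the expectation of $(W^{\ox n})^*(T)$ in the state proportional to $\rho^{1/2}M_z\rho^{1/2}$. Lemma~\ref{lem:support} therefore gives
\[
 \pi(\mathcal Z)=\tr\tau T\ge2^{-n(C+\delta)} .
\]
On the other hand, \eqref{eq:covcl} for the indicator function of $\mathcal Z$ yields
\[
 \frac{s^2}2\pi(\mathcal Z)\le\EE\Bigl[f(z)\sum_{z'\in\mathcal Z}\pi(z')f(z')\Bigr]\le\sqrt{\gamma\,\pi(\mathcal Z)} .
\]
Hence $\gamma\ge2^{-10\kappa n}2^{-n(C+\delta)}$, and $\log N\le2^{n(C+4\delta)}$ for large $n$.
\end{proof}

\section{Secure identification via \protect\\ robust quantum wiretap channels}
\label{sec:robust}
We now remove the key and return to the model of \cite{BDW}, with quantum states as inputs.

\begin{Definition}
A \emph{compound quantum wiretap channel} is a pair $(\W,\V)$ of finite families of channels with a common input. The outputs of $\W=\{W_t\}$ go to Bob and those of $\V=\{V_t\}$ to Eve. We call it \emph{isometric} if, for each $t$, the channels $W_t$ and $V_t$ are the two marginals of one isometry.

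An \emph{$(n,N,\lambda_1,\lambda_2,\mu)$ wiretap ID-code} is a family $(\rho_i,D_i)_{i\in[N]}$ which is an $(n,N,\lambda_1,\lambda_2)$ ID-code for every $W_t$ and satisfies
\begin{equation}
\label{eq:sec}
 \tfrac12\|V_t^{\ox n}(\rho_i)-V_t^{\ox n}(\rho_j)\|_1\le\mu
\end{equation}
for all $t$, $i$ and $j$.
\end{Definition}

Letting $\lambda_1,\lambda_2,\mu\to0$ defines the secure identification capacities $\CSID(\W,\V)$ and $\CSID^{\rm sim}(\W,\V)$. Without \eqref{eq:sec} we get $\CID(\W)$. The transmission capacity $C(\W)$ and the secrecy capacity $C_S(\W,\V)$ are defined in the same way from transmission codes with small maximal error.

For classical inputs, the dichotomy theorem of \cite{BDW} says that $C_S(\W,\V)>0$ implies
\[
 \CSID^{\rm sim}(\W,\V)=\CSID(\W,\V)=\CID(\W)=C(\W).
\]
For quantum inputs and a known main channel, the following part of it remains.

\begin{Proposition}
\label{prop:guar}
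Let $\W=\{W\}$ and let $\V$ be arbitrary. If $C_S(\W,\V)>0$, then
\[
 \CSID(\W,\V)\ge\Ch(W),\qquad\CSID^{\rm sim}(\W,\V)\ge C(W).
\]
\end{Proposition}

\begin{proof}
Take a keyed code from part 1 of Theorem~\ref{thm:main}. Alice draws the key herself and sends it with a wiretap transmission code of error and leakage $\lambda$. This takes a constant number of extra channel uses and increases the identification errors by at most $\lambda$. If the key were replaced by a fixed value in those extra uses, Eve's state would change by at most $\lambda$ and would no longer depend on the message. So \eqref{eq:sec} holds with $\mu=2\lambda$.
\end{proof}

To show that no more can be guaranteed in the robust setting, we need a private channel which carries almost no information. For $0<u<\frac12$, let $S_u$ be the complementary channel of the qubit depolarizing channel $\rho\mapsto(1-u)\rho+u\1/2$. Leung and Watrous \cite{LW17} proved that $Q(S_u)>0$. In particular, $S_u$ has positive secrecy capacity against its entire environment. The output of $S_u$ has a basis $\ket0,\dots,\ket3$, labelled by the Pauli errors, and
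\begin{equation}
\label{eq:weak}
 S_u^*(\proj0)=(1-3u/4)\1 .
\end{equation}

\begin{Definition}
\label{def:cut}
Given $W$ and $u$, the \emph{cut-line channel} $(\W,\V)$ has input $A_1\ox A_2\ox A_3$, where $A_1$ and $A_2$ are copies of $A$ and $A_3$ is a qubit. It has two states $t\in\{1,2\}$. In state $t$, Bob receives the output of $W$ on $A_t$, the output of $S_u$ on $A_3$, and a flag $\ket t$. Eve receives the other system $A_{3-t}$ and the environments of $W$ and $S_u$.
\end{Definition}

This channel is isometric. It describes two identical lines and a weak third one. One of the first two has been cut and diverted to Eve, and Alice does not know which.

\begin{Theorem}
\label{thm:cut}
Let $W$ be any quantum channel and $\delta>0$. For all sufficiently small $u>0$, the cut-line channel has $C_S(\W,\V)>0$ and $\CID(\W)\ge\CID(W)$, while
\begin{alignat*}{2}
 \Ch(W)&\le\CSID(\W,\V)&&\le G(W)+\delta,\\
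 C(W)&\le\CSID^{\rm sim}(\W,\V)&&\le C(W)+\delta,\\
 C(W)&\le C(\W)&&\le C(W)+\delta .
\end{alignat*}
If $W$ is self-conjugate or entanglement-breaking, then $\CSID(\W,\V)\to\Ch(W)$ as $u\to0$.
\end{Theorem}

\begin{proof}
The third line alone gives $C_S(\W,\V)>0$. Without secrecy, Alice can prepare the code state for $W^{\ox n}$ twice and put one copy on each of the first two lines. This gives $\CID(\W)\ge\CID(W)$ and $C(\W)\ge C(W)$.

With secrecy, she uses a keyed code from Theorem~\ref{thm:main} on both lines, with two independent keys. She sends both keys over the third line by a wiretap transmission code. Bob reads the flag $t$ and uses the $t$-th key. Averaged over the keys, the state on $A_1^n\ox A_2^n$ does not depend on the message. The argument of Proposition~\ref{prop:guar} now gives the two remaining lower bounds.

For the upper bounds, we combine reliability in state $1$ with secrecy in state $2$. Let $\Pi_u$ project the output of $S_u^{\ox n}$ onto the basis strings with at most $un$ non-zero symbols. Its rank $K$ satisfies
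\[
 \log K\le n\bigl(h_2(u)+u\log3\bigr).
\]
By \eqref{eq:weak}, the number of non-zero symbols is binomially distributed with mean $3un/4$, whatever the input. So $\Pi_u$ accepts with probability $1-o(1)$, uniformly over all inputs.

Given a wiretap ID-code, transform each code state as follows. Discard $A_2^n$, apply $S_u^{\ox n}$ to $A_3^n$, and then apply the channel
\[
 X\mapsto\Pi_uX\Pi_u+\tr\bigl((\1-\Pi_u)X\bigr)\proj{0^n}.
\]
The result is a state on $\mathbb C^K\ox A_1^n$. Restrict the tests to the flag value $1$ and to the range of $\Pi_u$. By the gentle measurement lemma, the two error probabilities in state $1$ increase by $o(1)$. The marginals on $A_1^n$ are unchanged, and Eve holds this system in state $2$. By \eqref{eq:sec}, they are within $\mu$ of one another.

We have thus obtained an encrypted ID-code for $W$ of the same size, and it is simultaneous if the original code is. Choose $u$ so small that $h_2(u)+u\log3\le\min\{\kappa,\delta/2\}$, with $\kappa$ from part 2 of Theorem~\ref{thm:main}. The upper bounds on $\CSID$ and $\CSID^{\rm sim}$ follow.

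The same transformation turns a transmission code for $\W$ into one for $\id_K\ox W^{\ox n}$. The Holevo information of that channel is at most $nC(W)+2\log K$, which gives $C(\W)\le C(W)+\delta$.
\end{proof}

\begin{Corollary}[No dichotomy]
\label{cor:nodich}
Each of the following occurs for an isometric compound quantum wiretap channel with two states and positive secrecy capacity.
\begin{enumerate}
\item The capacities satisfy
\[
 0<C(\W)<\CSID(\W,\V)<\CID(\W),
\]
and also $\CSID^{\rm sim}(\W,\V)<\CSID(\W,\V)$.
\item For any prescribed $R>0$,
\[
 0<\CSID(\W,\V)\le3\quad\text{and}\quad\CID(\W)\ge R .
\]
\end{enumerate}
\end{Corollary}

\begin{proof}
1. Let $W$ be the qubit erasure channel with erasure probability $0<p<\frac13$. It is self-conjugate. Its region of achievable pairs $(r,q)$ is the triangle with vertices $(0,0)$, $(1-p,0)$ and $(0,1-2p)$ \cite{DS05,Wsurvey}. Hence $C(W)=1-p$ and $\Ch(W)=2-4p$. Theorem~\ref{thm:HW}, for the maximally mixed input, gives $\CID(W)\ge2-2p$. Apply Theorem~\ref{thm:cut} with $\delta<\min\{1-3p,2p\}$.

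2. Let $d$ be an odd prime. Let $M_d$ be the channel which measures in one of the $d+1$ standard mutually unbiased bases of $\mathbb C^d$, chosen uniformly, and outputs the basis and the result. Conjugation permutes the basis vectors, so $M_d$ is self-conjugate.

These $d(d+1)$ vectors form a $2$-design \cite{KR05}. Hence every output distribution has collision probability at most $2/(d+1)^2$, and the Holevo capacity is at most $\log\frac{2d}{d+1}<1$. As $M_d$ is entanglement-breaking, $\Ch(M_d)=C(M_d)<1$.

Put $W=M_d\ox\id_2$. The left hand side of \eqref{eq:DS} equals $S(B^n)+S(B^n|X)-2S(E^n|X)$. By subadditivity, $n$ additional noiseless qubits increase it by at most $2n$. Thus $2\le\Ch(W)<3$.

A rank-one measurement has a dilation that gives the same output to Bob and to the environment. So the maximally mixed input of $W$ has $S(B)-S(E)=1$, and Theorem~\ref{thm:HW} gives $\CID(W)\ge\log d+2$. Take $d$ large and apply Theorem~\ref{thm:cut} with $\delta=3-\Ch(W)$.
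\end{proof}

\begin{rem}
\label{rem:single}
Both secrecy and robustness are needed for the loss in these examples. The rate in Theorem~\ref{thm:HW} is achieved by quantum identification codes, and the weak decoupling duality of \cite{HW12} shows that such codes leave the environment almost independent of the message. So if Alice knows the state $t$, she can identify securely at rate $2-2p$ in the first example and $\log d+2$ in the second. If she does not know $t$ but needs no secrecy, she achieves the same rates. With both requirements, the capacities tend to $2-4p$ and to a value below $3$, respectively, as $u\to0$.
\end{rem}

\section{Conclusions}
\label{sec:concl}
We have determined the identification rate that a key of vanishing rate can protect against complete interception. For self-conjugate and for entanglement-breaking channels it is $\max\{r+2q\}$. For simultaneous codes it is the classical capacity of any channel. Winter's bound, which was superseded as a bound on $\CID$, is thus itself a capacity for these two classes. The further rate gained by the codes of Hayden and Winter needs either a key of positive rate or an eavesdropper who does not see the whole input.

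As a consequence, two features of the theory with classical inputs \cite{BDW} do not extend to compound channels with quantum inputs. The secure identification capacity need not be zero or the full identification capacity, and simultaneous decoding can lower it.

Two questions are left open. The first is whether $\CEID(W)=\Ch(W)$ for all channels. Our proof uses the conjugate channel when it reads the eigenvector $h$ as an input state in \eqref{eq:eig}, and we have not found a substitute for this step. The second is whether the dichotomy holds for every single memoryless quantum wiretap channel, without channel uncertainty. By Remark~\ref{rem:single} and the converse of \cite{Singh26b}, it does when the noise is low enough for Theorem~\ref{thm:HW} to give the entanglement-assisted capacity. Our counterexamples need two channel states.

\end{document}
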